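\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\res}{res}
\newcommand{\mcp}{\textsc{MonSub-MCP}}

\title{A $7/5$-Approximation for Monotone Submodular\\ Matroid-Constrained Partitioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
\textbf{Abstract:}
In monotone submodular matroid-constrained partitioning, a ground set carries a monotone submodular function and a matroid of rank $k$. The task is to split the ground set into $k$ parts of minimum total value so that some basis has one element in each part. B\'erczi, Chandrasekaran, Kir\'aly and Szabo introduced the problem and gave a $(2-2/k)$-approximation. No constant factor below $4/3$ is attainable with polynomially many value queries. We give a deterministic polynomial-time $7/5$-approximation for every matroid. The algorithm rounds a linear relaxation in which the terminals are chosen fractionally. We also show that the integrality gap of this relaxation is strictly larger than $4/3$.
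\end{quote}

\begin{quote}
\textbf{Keywords:} Approximation algorithms, Matroid intersection, Submodular partitioning, Uncrossing
\end{quote}

\section{Introduction}

There are two classical ways to ask for a cheap partition of a graph into $k$ parts. In \textsc{Multiway-Cut}, the parts must separate $k$ prescribed terminals. In \textsc{$k$-Cut}, they only have to be non-empty. The first problem has a $1.2787$-approximation based on linear programming~\cite{BHPZ}, and the second has a combinatorial $(2-2/k)$-approximation~\cite{SV}.

Zhao, Nagamochi and Ibaraki~\cite{ZNI} studied both problems with the cut function replaced by a \emph{submodular} function, that is, a function $f\colon 2^V\to\mathbb{R}_+$ with $f(X)+f(Y)\ge f(X\cap Y)+f(X\cup Y)$ for all $X,Y\subseteq V$. Our subject is the \emph{monotone} case, where $X\subseteq Y$ implies $f(X)\le f(Y)$. It includes coverage functions and matroid rank functions. For the global problem, which has no terminals, Chandrasekaran and Wang~\cite{CW} improved the factor $2-2/k$ of~\cite{ZNI} to $4/3$ using Narayanan's principal partition sequence~\cite{Nar}. This is optimal: Santiago~\cite{San} showed that, for every $\varepsilon>0$, polynomially many value queries do not suffice for a $(4/3-\varepsilon)$-approximation. For fixed terminals, Bi, Chandrasekaran and Joshi~\cite{BCJ} also obtained $4/3$, by rounding the convex relaxation of Chekuri and Ene~\cite{CE}.

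B\'erczi, Chandrasekaran, Kir\'aly and Szabo~\cite{BCKS} combined the two settings by allowing any basis of a matroid to serve as the terminal set. They proved a factor of $2-2/k$ for symmetric and for monotone functions. For symmetric functions, the constant $2$ is optimal in the value oracle model~\cite{San}. For monotone functions, their result leaves open the whole range between $4/3$ and $2$, and they showed that their greedy splitting algorithm does no better than $2-2/k$. They later reached $4/3$ when two terminals are prescribed and the others are free~\cite{BCKS2}.

\subsection{Results}

We study the following problem from~\cite{BCKS}.

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\mcp\\[2pt]
\textbf{Input:} A value oracle for a monotone submodular function $f\colon 2^V\to\mathbb{R}_+$ with $f(\emptyset)=0$, and an independence oracle for a matroid $\cM$ on $V$ of rank $k\ge1$.\\[2pt]
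\textbf{Goal:} Minimize $\sum_{i=1}^k f(V_i)$ over the partitions $\{V_1,\dots,V_k\}$ of $V$ for which some basis of $\cM$ has exactly one element in every $V_i$.
\end{minipage}}
\end{center}

Our main result improves the factor $2-2/k$ for every $k\ge4$ and is within $5\%$ of the oracle lower bound.

\begin{thm}\label{thm:main}
There is a deterministic polynomial-time $7/5$-approximation algorithm for \mcp.
\end{thm}

The algorithm solves the relaxation~\eqref{eq:lp} of Section~\ref{sec:lp}, which extends that of~\cite{CE} by letting the terminals range over the base polytope. We split the support of an optimal solution into chains and move down all of them according to a common clock. At each moment, the current sets and the set of uncovered elements form a cover of $V$. Matroid intersection assigns terminals to the sets of this cover, and each terminal left without a set becomes a singleton part. The lowest portion of each chain is never used and pays for these singletons.

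The main difficulty is that sets from different chains overlap. To limit the overlap, we merge each chain with its parent for an initial period, whose length depends on the weight of the chain. An element can then lie in $q$ sets of the cover only after it has lain in $q$ chains for some time. Since the relaxation covers each element with total weight one, this bounds the total overlap.

Several ingredients come from earlier work. Completing a partition with cheap singletons appears in~\cite{San,BCKS}, and a trade-off between coarser and finer partitions underlies~\cite{CW}. Bounding the value of the uncovered set through marginal values, taken in the order in which elements become uncovered, is an idea of~\cite{CE} that is also used in~\cite{BCJ}. Our initial period plays a role similar to the restricted threshold range of~\cite{BCJ}. Matroid intersection is used in~\cite{BCKS} to test feasibility, and a reduction to strictly submodular functions is used in~\cite{BCKS2} for uncrossing.

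We do not settle whether $4/3$ is attainable for all matroids. Our second result shows that it cannot be proved by comparison with this relaxation alone.

\begin{thm}\label{thm:gap}
The integrality gap of~\eqref{eq:lp} for \mcp{} is strictly larger than $4/3$ and at most $7/5$.
\end{thm}

Table~\ref{tab:results} places Theorem~\ref{thm:main} among the earlier bounds.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Terminals & Approximation factor & Oracle lower bound\\
\hline
All free & $4/3$ \cite{CW} & $4/3$ \cite{San}\\
All prescribed & $4/3$ \cite{BCJ} & $10/9$ \cite{BCJ}\\
Basis of a matroid, earlier & $2-2/k$ \cite{BCKS} & $4/3$ \cite{San}\\
Basis of a matroid, this paper & $7/5$ (Thm.~\ref{thm:main}) & $4/3$ \cite{San}\\
\hline
\end{tabular}
\caption{Bounds for partitioning with a monotone submodular objective.}
\label{tab:results}
\end{table}

\section{Preliminaries}

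\paragraph{Notation.}
We write $n=|V|$ and $x^+=\max\{x,0\}$. For a vector $w$ and a set $X$ of its coordinates, $w(X)$ is the sum of the entries in $X$. The value of a partition $\cP$ is $f(\cP)=\sum_{X\in\cP}f(X)$, and $\OPT(f)$ is the minimum value of a feasible partition. Two sets are \emph{comparable} if one contains the other. In algorithmic statements, $f$ is scaled to be integer-valued, and polynomial time means polynomial in $n$ and the encoding length of $f(V)$.

\paragraph{Submodular functions.}
A non-negative submodular function is subadditive. We call $f$ \emph{strictly submodular} if the submodular inequality is strict for all incomparable pairs. The \emph{Lov\'asz extension} of $f$ is $\hat f(x)=\int_0^\infty f(\{v: x(v)\ge s\})\,ds$ for $x\in\mathbb{R}^V_+$. If $f$ is submodular and $f(\emptyset)=0$, then $\hat f$ is convex and positively homogeneous~\cite{Lov}. We also use the following property of the greedy vector.

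\begin{prop}[Edmonds~\cite{Edm}]\label{prop:greedy}
Let $f$ be monotone and submodular with $f(\emptyset)=0$. Given an ordering $v_1,\dots,v_n$ of $V$, put $w(v_i)=f(\{v_1,\dots,v_i\})-f(\{v_1,\dots,v_{i-1}\})$. Then $w\ge0$ and $w(X)\le f(X)$ for all $X\subseteq V$, with equality when $X$ is a prefix of the ordering.
\end{prop}

\paragraph{Matroids.}
The \emph{base polytope} $P(\cM)$ is the convex hull of the characteristic vectors of the bases of $\cM$. The \emph{independence polytope} is defined in the same way from the independent sets. It consists of the vectors $\xi\ge0$ such that $\xi(X)$ is at most the rank of $X$ for every $X$.

\begin{prop}[Edmonds~\cite{Edm}; see also {\cite[Chapter 41]{Sch}}]\label{prop:inter}
A vector that lies in the independence polytopes of two matroids is a convex combination of characteristic vectors of common independent sets. A minimum-cost common independent set of a given size can be found in polynomial time.
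\end{prop}

\section{A Linear Relaxation}\label{sec:lp}

The relaxation has a variable $z(t,S)\ge0$ for each pair with $t\in S\subseteq V$. It stands for the choice of $S$ as a part with terminal $t$. Writing $z(S)=\sum_{t\in S}z(t,S)$ and $y(t)=\sum_{S\ni t}z(t,S)$, we set
\begin{equation}\label{eq:lp}
\LP(f)=\min\Big\{\sum_S z(S)f(S)\;:\;\sum_{S\ni v}z(S)=1\ \text{ for all }v\in V,\quad y\in P(\cM)\Big\}.
\end{equation}
Every feasible partition gives a feasible solution, so $\LP(f)\le\OPT(f)$.

\begin{lem}\label{lem:solve}
An optimal solution of~\eqref{eq:lp} with at most $n^2$ positive variables can be found in polynomial time.
\end{lem}
\begin{proof}
Consider minimizing $\sum_{t\in V}\hat f(x_t)$ over vectors $x_t\in\mathbb{R}_+^V$ subject to
\[
x_t(v)\le x_t(t)\quad(t,v\in V),\qquad \sum_t x_t(v)=1\quad(v\in V),\qquad (x_t(t))_{t\in V}\in P(\cM).
\]
The epigraph of $\hat f$ and the polytope $P(\cM)$ are rational polyhedra of polynomial facet complexity with polynomial-time separation. Hence the ellipsoid method solves this program exactly~\cite{GLS}. A solution $z$ of~\eqref{eq:lp} gives the feasible vectors $x_t=\sum_S z(t,S)\chi_S$, whose cost is no larger by convexity and homogeneity. Conversely, $x_t$ has at most $n$ non-empty level sets, and all of them contain $t$. Weighting them as in the definition of $\hat f$ gives a solution of~\eqref{eq:lp} of the same cost.
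\end{proof}

\subsection{Uncrossing}

Until the proof of Theorem~\ref{thm:main}, we assume that $f$ is strictly submodular, and we fix an optimal solution $z$. Let $\cF=\{S: z(S)>0\}$ and $\cF_v=\{S\in\cF: v\in S\}$. We call $z(S)$ the \emph{weight} of $S$. Each family $\cF_v$ has total weight one.

An element $t$ is an \emph{anchor} of $S\in\cF$ if $t\in S$ and every $X\in\cF_t$ with $X\subseteq S$ is comparable with all members of $\cF_t$.

\begin{lem}\label{lem:anchor}
If $z(t,S)>0$, then $t$ is an anchor of $S$.
\end{lem}
\begin{proof}
In any optimal solution, if $z(t,X)>0$, $z(u,Y)>0$ and $t\in Y$, then $X$ and $Y$ are comparable. Otherwise we could move a small amount of weight from $(t,X)$ and $(u,Y)$ to $(t,X\cap Y)$ and $(u,X\cup Y)$, which preserves feasibility and lowers the cost.

Now let $X\in\cF_t$ with $X\subseteq S$. If $z(t,X)>0$, we are done. Otherwise choose $u$ with $z(u,X)>0$, and move a small amount of weight from $(t,S)$ and $(u,X)$ to $(t,X)$ and $(u,S)$. Neither $y$ nor the weight of any set changes. The new solution is therefore optimal and has the same family $\cF$, and the first paragraph applies to it.
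\end{proof}

For $S\in\cF$, define
\[
\tp(S)=1-\sum_{X\supsetneq S}z(X),\qquad I(S)=\big(\tp(S)-z(S),\,\tp(S)\big].
\]
We call the points of $I(S)$ the \emph{heights} of $S$. An anchor $t$ of $S$ is also an anchor of each $X\in\cF_t$ with $X\subseteq S$. For such an $X$, the number $\tp(X)$ is thus the total weight of the members of $\cF_t$ contained in $X$. This gives the following fact.
\begin{equation}\label{eq:tile}
\parbox{0.85\linewidth}{If $t$ is an anchor of $S$, then the members of $\cF_t$ contained in $S$ form a chain, and their height intervals partition $(0,\tp(S)]$ in the order of inclusion.}
\end{equation}

\subsection{Decomposition into Chains}

The \emph{leader} of $S\in\cF$ is the anchor $t$ of $S$ that maximizes $f(\{t\})$, with ties broken by a fixed order on $V$. Let $J\subseteq V$ be the set of leaders. The sets led by $j\in J$ are pairwise comparable, and we call them \emph{chain $j$}. Let $A_j$ be the largest of them, and let $\ell_j=\tp(A_j)>0$. For $v\notin J$, put $\ell_v=0$.

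\begin{lem}\label{lem:chains}
Let $j\in J$.
\begin{enumerate}
\item[(a)] Chain $j$ consists exactly of the members of $\cF_j$ contained in $A_j$, and it has weight $\ell_j$. The other members of $\cF_j$ strictly contain $A_j$ and have total weight $1-\ell_j$.
\item[(b)] If $i\in J\setminus\{j\}$ and $j\in A_i$, then $\ell_j<\ell_i$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $X\in\cF_j$ with $X\subseteq A_j$. Then $j$ is an anchor of $X$. To see that $j$ leads $X$, it suffices to show that every anchor $t$ of $X$ is an anchor of $A_j$. Take $Y,Y'\in\cF_t$ with $Y\subseteq A_j$. Both are comparable with $X$. If one of them is contained in $X$, they are comparable because $t$ is an anchor of $X$. Otherwise both contain $X$, and hence $j$, and they are comparable because $j$ is an anchor of $A_j$. The rest of~(a) follows from the definition of an anchor and from~\eqref{eq:tile}. In~(b), part~(a) gives $A_j\subsetneq A_i$, so $\tp(A_j)<\tp(A_i)$.
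\end{proof}

For $s\in(0,\ell_j]$, let $A_j(s)$ be the set of chain $j$ that has $s$ among its heights. This set contains $j$ and is non-decreasing in $s$. Since the chains partition $\cF$, every set function $h$ satisfies
\begin{equation}\label{eq:sum}
\sum_S z(S)h(S)=\sum_{j\in J}\int_0^{\ell_j}h(A_j(s))\,ds.
\end{equation}

\section{Rounding for MonSub-MCP}

This section contains the algorithm behind Theorem~\ref{thm:main} and its analysis. Put $a=2/7$ and $T=1-a=5/7$. Let $\beta_2=0.49$, $\beta_3=0.2$, and $\beta_q=0$ for integers $q\ge4$. For $\ell\in[0,1]$, define
\begin{align*}
d(\ell)&=\max_{q\ge2}\frac{\ell-\beta_q}{q(q-1)}=\max\Big\{\frac{\ell-0.49}{2},\frac{\ell-0.2}{6},\frac{\ell}{12}\Big\},\\
L(\ell)&=\sum_{q\ge2}\frac{(\beta_q-\ell)^+}{q(q-1)}=\frac{(0.49-\ell)^+}{2}+\frac{(0.2-\ell)^+}{6}.
\end{align*}
For a chain of weight $\ell$, the number $d(\ell)$ will be the length of its initial period, and $L(\ell)$ will be the overlap allowed at its leader. The function $d$ is increasing, $L$ is non-increasing, and $L(0)=167/600<a$. The constants are chosen so that the following inequality holds.

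\begin{lem}\label{lem:num}
For all $\ell\in[0,1]$, we have $(1-\ell)(\ell+L(\ell))+\ell\,d(\ell)\le a$. Equivalently,
\[
\ell\,\big(T-\ell+d(\ell)\big)\le(1-\ell)\big(a-L(\ell)\big).
\]
\end{lem}
\begin{proof}
On each of the five intervals below, the left side of the first inequality has the form $c_0+c_1\ell-c_2\ell^2$ with $c_2>0$. It is therefore at most $c_0+c_1^2/(4c_2)$.
\[
\begin{array}{c|ccc|c}
\text{interval}&c_0&c_1&c_2&c_0+c_1^2/(4c_2)\\ \hline
{[0,\,0.2]}&167/600&11/200&1/4&<0.2814\\
{[0.2,\,0.4]}&49/200&51/200&5/12&<0.2841\\
{[0.4,\,0.49]}&49/200&133/600&1/3&<0.2819\\
{[0.49,\,0.635]}&0&29/30&5/6&<0.2804\\
{[0.635,\,1]}&0&151/200&1/2&<0.2851
\end{array}
\]
All five bounds are below $2/7>0.2857$.
\end{proof}

\subsection{Scheduling the Chains}\label{sec:schedule}

We schedule the chains one at a time, in order of non-increasing $\ell_j$. Chain $j$ receives a \emph{start time} $\tau_j$, defined below, and a \emph{reserve}
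\begin{equation}\label{eq:reserve}
r_j=\min\big\{\ell_j,\ \max\{a-L(\ell_j),\ \ell_j+\tau_j-T\}\big\}>0.
\end{equation}
It \emph{runs} during $[\tau_j,\tau_j+\ell_j-r_j)$, which is a possibly empty subinterval of $[0,T)$. At a time $\theta$ in this interval, it \emph{displays} the set $A_j(\ell_j+\tau_j-\theta)$ and \emph{covers} the elements of that set. Thus the chain moves down through the heights in $(r_j,\ell_j]$ at unit speed. The heights in $(0,r_j]$ are \emph{reserved}.

If no previously scheduled chain ever covers the element $j$, we set $\tau_j=0$. Otherwise $\tau_j$ is the supremum of the times at which such a chain covers $j$, and we choose a chain attaining this supremum as the \emph{parent} of $j$. By Lemma~\ref{lem:chains}(b), all other chains with a set containing $j$ are scheduled before $j$. Hence
\begin{equation}\label{eq:start}
\text{a chain $i\ne j$ can cover the leader $j$ only before time $\tau_j$.}
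\end{equation}
The parent relation defines a forest on $J$. We count each chain among its own ancestors.

\begin{lem}\label{lem:trace}
Suppose that chain $j$ covers $v$ at time $\theta$, and let $0\le\theta'\le\theta$. Then the nearest ancestor $i$ of $j$ with $\tau_i\le\theta'$ exists and covers $v$ at time $\theta'$. In particular, every ancestor of $j$ covers $v$ at its own start time.
\end{lem}
\begin{proof}
Displayed sets shrink over time, so $j$ covers $v$ throughout $[\tau_j,\theta]$. If $j$ has no parent, then $\tau_j=0$. If it has a parent $p$, then $p$ covers $j$ throughout the non-empty interval $[\tau_p,\tau_j)$. By Lemma~\ref{lem:chains}(a), it covers all of $A_j$, including $v$, during this interval. The claim follows by induction along the path of ancestors.
\end{proof}

Consequently, the times at which an element $v$ is covered form an interval $[0,e(v))$ with $0\le e(v)\le T$. The set of elements that are uncovered at time $\theta$ is
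\[
U(\theta)=\{v\in V: e(v)\le\theta\}.
\]

Chain $j$ is \emph{mature} at time $\theta$ if $\theta\ge\tau_j+d(\ell_j)$. It is \emph{open} if it is both running and mature. The \emph{head} of a running chain is its nearest mature ancestor, or the symbol $\bot$ if there is none. For $g\in J\cup\{\bot\}$, the \emph{cluster} $C_g(\theta)$ is the union of the sets displayed at time $\theta$ by the chains with head $g$. Clusters may be empty, and clusters with different heads are counted separately. Together with $U(\theta)$, they cover $V$. We will show that this cover yields a feasible partition of value at most
\[
\Phi(\theta)=f(U(\theta))+\sum_{g\in J\cup\{\bot\}}f(C_g(\theta))+\sum_{j\in J\text{ not open at }\theta}\ell_j\,f(\{j\}).
\]
Algorithm~\ref{alg:round} tries all relevant values of $\theta$.

\begin{algorithm}[h]
\caption{Chain rounding for \mcp}\label{alg:round}
\begin{algorithmic}[1]
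\Statex \textbf{Input:} A monotone, strictly submodular function $f$ and a matroid $\cM$.
\Statex \textbf{Output:} A partition that separates a basis of $\cM$.
\State Solve~\eqref{eq:lp} and split the support into chains by leader.
\State Compute the start times, parents and reserves.
\State Let $\Theta$ consist of $0$ and the times in $[0,T)$ at which a chain starts, changes its set, matures or stops.
\State Choose $\theta\in\Theta$ minimizing $\Phi(\theta)$.
\State Return the partition given by Lemma~\ref{lem:partition} for $\theta$.
\end{algorithmic}
\end{algorithm}

\subsection{Choosing the Terminals}

The terminals that $z$ uses for the sets of a chain may differ from its leader, and they need not lie in the displayed set. The next lemma finds a suitable cluster for each of them.

\begin{lem}\label{lem:route}
Suppose that $z(t,S)>0$ and that the chain containing $S$ is open at time $\theta$. Then $t\in C_g(\theta)$ for some $g\in J\cap S$.
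\end{lem}
\begin{proof}
Let $i$ be the leader of $S$, and let $s=\ell_i+\tau_i-\theta\in(r_i,\ell_i]$ be its current height. If $t\in A_i(s)$, take $g=i$. Otherwise $S\supsetneq A_i(s)$, so $\tp(S)>s$. Using Lemma~\ref{lem:anchor} and~\eqref{eq:tile}, list the members of $\cF_t$ in decreasing order, from $S$ down to the set $X\subseteq S$ with $s\in I(X)$. Let $i=j_0,j_1,\dots,j_p$ be their leaders, with consecutive repetitions removed. We prove by induction on $u$ that
\begin{equation}\label{eq:sync}
\ell_{j_u}+\tau_{j_u}=\ell_i+\tau_i,\qquad r_{j_u}\le r_i,\qquad\text{and $j_{u-1}$ is the parent of $j_u$ if $u\ge1$.}
\end{equation}

The case $u=0$ is immediate. For $u\ge1$, let $Y\supsetneq Y'$ be the consecutive sets in the list at which the leader changes from $j=j_{u-1}$ to $j'=j_u$. Every member of $\cF$ that strictly contains $Y'$ contains $t$ and is thus comparable with $Y$. Since $Y$ and $Y'$ are consecutive, it contains $Y$. If $A_{j'}$ strictly contained $Y'$, we would have $j'\in Y\subseteq A_{j'}$, and $j'$ would lead $Y$ by Lemma~\ref{lem:chains}(a). Hence $Y'=A_{j'}$. It follows that $\ell_{j'}$ is the lower endpoint of $I(Y)$, and that $\ell_{j'}\ge s>r_i\ge r_j$.

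The members of $\cF_{j'}$ outside chain $j'$ are therefore exactly the members of $\cF$ containing $Y$, and all of them contain $j$. Those outside chain $j$ can be displayed only before $\tau_j$, by~\eqref{eq:start}. Those in chain $j$ occupy the heights $(\ell_{j'},\ell_j]$, so they are displayed exactly during $[\tau_j,\tau_j+\ell_j-\ell_{j'})$. Thus $j$ is the parent of $j'$, and $\ell_{j'}+\tau_{j'}=\ell_j+\tau_j$. Finally, $L(\ell_{j'})\ge L(\ell_i)$ and $r_i<\ell_i$, so~\eqref{eq:reserve} gives
\[
r_{j'}\le\max\{a-L(\ell_i),\ \ell_i+\tau_i-T\}=r_i.
\]
This proves~\eqref{eq:sync}.

By~\eqref{eq:sync}, chain $j_p$ is running at time $\theta$ and displays $A_{j_p}(s)=X$, which contains $t$. Since $j_0$ is mature, the head of $j_p$ is one of $j_0,\dots,j_p$. All these elements lie in $S$.
\end{proof}

\begin{lem}\label{lem:partition}
For every $\theta\in[0,T)$, a feasible partition of value at most $\Phi(\theta)$ can be found in polynomial time.
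\end{lem}
\begin{proof}
Form a new ground set with a pair $(t,g)$ of cost $0$ for each $g\in J$ and $t\in C_g(\theta)$, and a pair $(t,*)$ of cost $f(\{t\})$ for each $t\in V$. A set of pairs is independent in $\cM_1$ if its first coordinates are distinct and form an independent set of $\cM$. It is independent in $\cM_2$ if each $g\in J$ occurs at most once as a second coordinate. The matroid $\cM_1$ arises from $\cM$ by adding parallel copies, and $\cM_2$ is a partition matroid.

Build a vector $\xi$ by distributing the positive values $z(t,S)$. If the chain of $S$ is open, add $z(t,S)$ to $\xi(t,g)$, where $g$ is given by Lemma~\ref{lem:route}. Otherwise add it to $\xi(t,*)$. The pairs with first coordinate $t$ receive $y(t)$ in total. Hence $\xi$ lies in the independence polytope of $\cM_1$, and its entries sum to $k$. The pairs with second coordinate $g\in J$ receive weight only from sets containing $g$, so they receive at most one in total. Also $\xi(t,*)\le y(t)\le1$. Thus $\xi$ lies in the independence polytope of $\cM_2$.

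If $z(t,S)>0$ and $j$ leads $S$, then $f(\{t\})\le f(\{j\})$ by Lemma~\ref{lem:anchor}. The cost of $\xi$ is therefore at most the last sum in the definition of $\Phi(\theta)$. By Proposition~\ref{prop:inter}, we can find a common independent set of size $k$ whose cost is no larger. Its first coordinates form a basis $B$ of $\cM$.

For $t\in B$, put $X_t=C_g(\theta)$ if $(t,g)$ was selected, and $X_t=\{t\}$ if $(t,*)$ was selected. Add $U(\theta)$ and all unselected clusters to one of these sets. The sets $X_t$ now cover $V$, and $\sum_{t\in B}f(X_t)\le\Phi(\theta)$ by subadditivity. Keep each $t\in B$ only in $X_t$, and keep each other element in just one set containing it. This gives a feasible partition, and by monotonicity the value does not increase.
\end{proof}

\subsection{Bounding the Overlap}

Let $m_v(\theta)$ be the number of clusters containing $v$ at time $\theta$. Define the \emph{overlap} and the \emph{reserved weight} of $v$ by
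\[
\ov(v)=\int_0^T(m_v(\theta)-1)^+\,d\theta,\qquad
\res(v)=\sum_{j\in J}\int_0^{r_j}\mathbf{1}[v\in A_j(s)]\,ds.
\]
Our aim is to bound their sum by $a$. We begin with elements that lie in no reserved set of another chain.

\begin{lem}\label{lem:overlap}
Suppose that $v\notin A_i(r_i)$ for all $i\in J\setminus\{v\}$. Then $\ov(v)\le L(\ell_v)$. If $v\in J$, then also $\ov(v)\le1-\ell_v-\tau_v$.
\end{lem}
\begin{proof}
Let $\nu(\theta)$ be the number of chains $i\ne v$ that cover $v$ at time $\theta$. By the hypothesis, each member of $\cF_v$ not led by $v$ is displayed for a time equal to its weight. Hence $\int_0^T\nu=1-\ell_v$. Put
\[
R(\theta)=1-\int_0^\theta\nu=\ell_v+\int_\theta^T\nu\ \in[0,1].
\]
If $m_v(\theta)\ge2$, then some chain other than $v$ covers $v$ at time $\theta$. For $v\in J$, this implies $\theta<\tau_v$ by~\eqref{eq:start}, so chain $v$ has not started. Therefore
\begin{equation}\label{eq:mnu}
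m_v(\theta)\le\nu(\theta)\quad\text{whenever }m_v(\theta)\ge2.
\end{equation}
For $v\in J$, we have $\nu\ge1$ on $[0,\tau_v)$ by Lemma~\ref{lem:trace}, and $\nu=0$ afterwards. This gives $\ov(v)\le\int_0^{\tau_v}(\nu-1)=1-\ell_v-\tau_v$, which is the second assertion.

For the first assertion, we need the inequality
\begin{equation}\label{eq:length}
\ell_i\ge R(\tau_i)\quad\text{for every $i\in J\setminus\{v\}$ with $v\in A_i$.}
\end{equation}
To prove it, consider the members of $\cF_i$ outside chain $i$. They have total weight $1-\ell_i$, and they contain $v$. Each belongs to a chain $i'$ with $\ell_{i'}>\ell_i>\ell_v$, so $i'\ne v$. Each is thus displayed for a time equal to its weight, and by~\eqref{eq:start} this happens before $\tau_i$. Hence $\int_0^{\tau_i}\nu\ge1-\ell_i$, which is~\eqref{eq:length}.

Let $K=\max_\theta m_v(\theta)$. We may assume that $K\ge2$. For $q=2,\dots,K$, let $\theta_q$ be the first time at which $m_v\ge q$. It exists because $m_v$ is a right-continuous step function. Let $J_q$ be the set of chains that cover $v$ at their start time and are mature at time $\theta_q$. At least one cluster containing $v$ at time $\theta_q$ has a head other than $\bot$, and this head lies in $J_q$ by Lemma~\ref{lem:trace}. Moreover $v\notin J_q$, since chain $v$, if it exists, has not started at time $\theta_q$. Define
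\[
\sigma_q=\max\{\tau_i: i\in J_q\}.
\]
Both $\theta_q$ and $\sigma_q$ are non-decreasing in $q$. Applying~\eqref{eq:length} to a chain that attains the maximum, and using that $d$ is increasing, we obtain
\begin{equation}\label{eq:lead}
\theta_q-\sigma_q\ge d(R(\sigma_q)).
\end{equation}

Next we show that
\begin{equation}\label{eq:many}
\nu(\theta)\ge q\quad\text{for all }\theta\in[\sigma_q,\theta_q).
\end{equation}
Choose $q$ chains that cover $v$ at time $\theta_q$ and have distinct heads at that time. For each, take its nearest ancestor with start time at most $\theta$. By Lemma~\ref{lem:trace}, this ancestor covers $v$ at time $\theta$, and it is not chain $v$, which has not started. Every chain passed before reaching this ancestor covers $v$ at its own start time and starts after $\sigma_q$. Such a chain is not in $J_q$, so it is not mature at time $\theta_q$. If two of the chosen chains led to the same ancestor, they would therefore have the same head at time $\theta_q$. So the $q$ ancestors are distinct, and~\eqref{eq:many} follows.

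Put $N(\theta)=1+|\{q:\sigma_q\le\theta\}|$ and $N'(\theta)=1+|\{q:\theta_q\le\theta\}|$. Then $m_v\le N'\le N$. At every time $\theta$, we claim that
\begin{equation}\label{eq:pointwise}
(m_v-1)^++N-N'\ \le\ \nu\Big(1-\frac1N\Big)\ =\ \nu\sum_{q:\,\sigma_q\le\theta}\frac1{q(q-1)}.
\end{equation}
If $N>N'$, then $\sigma_N\le\theta<\theta_N$, so $\nu\ge N$ by~\eqref{eq:many}. The left side is at most $N-1$, and the inequality follows. If $N=N'$ and $m_v\le1$, the left side is zero. If $N=N'$ and $m_v\ge2$, the left side is $m_v(1-1/m_v)$, and $m_v\le\min\{\nu,N\}$ by~\eqref{eq:mnu}. This proves~\eqref{eq:pointwise}.

Integrating~\eqref{eq:pointwise} over $[0,T)$ gives
\[
\ov(v)+\sum_{q=2}^K(\theta_q-\sigma_q)\le\sum_{q=2}^K\frac{R(\sigma_q)-\ell_v}{q(q-1)}.
\]
By~\eqref{eq:lead} and the definition of $d$, we have $\theta_q-\sigma_q\ge(R(\sigma_q)-\beta_q)/(q(q-1))$. Hence
\[
\ov(v)\le\sum_{q=2}^K\frac{\beta_q-\ell_v}{q(q-1)}\le L(\ell_v).\qedhere
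\]
\end{proof}

\begin{lem}\label{lem:budget}
Every $v\in V$ satisfies $\ov(v)+\res(v)\le a$.
\end{lem}
\begin{proof}
If $v$ lies in none of the sets $A_j(r_j)$, then $\res(v)=0$, and $\ov(v)\le L(0)<a$ by Lemma~\ref{lem:overlap}. Otherwise, among the leaders $j$ with $v\in A_j(r_j)$, choose one with $\ell_j$ largest.

The element $j$ satisfies the hypothesis of Lemma~\ref{lem:overlap}. Indeed, if $j\in A_i(r_i)$ for some $i\ne j$, then Lemma~\ref{lem:chains} gives $v\in A_j\subseteq A_i(r_i)$ and $\ell_i>\ell_j$, contrary to the choice of $j$. Hence $\res(j)=r_j$. The two bounds of Lemma~\ref{lem:overlap} say that both $a-L(\ell_j)$ and $\ell_j+\tau_j-T$ are at most $a-\ov(j)$. By~\eqref{eq:reserve},
\[
\ov(j)+\res(j)\le a.
\]

It remains to compare $v$ with $j$. Since $\cF_j$ and $\cF_v$ both have weight one, the families $\cF_j\setminus\cF_v$ and $\cF_v\setminus\cF_j$ have the same weight, say $s$. The members of $\cF_j\setminus\cF_v$ belong to chain $j$ and are strictly contained in $A_j(r_j)$, so all their heights are reserved. Let $s'$ be the sum of the display times of the members of $\cF_v\setminus\cF_j$. Their remaining weight $s-s'$ is reserved, so
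\[
\res(v)=\res(j)-s+(s-s')=\res(j)-s'.
\]
Each cluster that contains $v$ but not $j$ is formed using a displayed member of $\cF_v\setminus\cF_j$, and different clusters use different members. Thus $\ov(v)\le\ov(j)+s'$. Adding the two relations completes the proof.
\end{proof}

\subsection{The Approximation Factor}

\begin{lem}\label{lem:average}
We have $\int_0^T\Phi(\theta)\,d\theta\le\LP(f)$.
\end{lem}
\begin{proof}
Order $V$ by non-decreasing $e(v)$, and let $w$ be the vector of Proposition~\ref{prop:greedy}. Each $U(\theta)$ is a prefix of this ordering, so $f(U(\theta))=w(U(\theta))$. The function $h=f-w$ is non-negative and submodular, and hence subadditive. Therefore
\[
f(U(\theta))+\sum_g f(C_g(\theta))\le\sum_{j\text{ running at }\theta}h\big(A_j(\ell_j+\tau_j-\theta)\big)+\sum_{v\in V}w(v)\max\{1,m_v(\theta)\}.
\]
The integral of the right side over $[0,T)$ is
\begin{equation}\label{eq:cover}
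\sum_{j\in J}\int_{r_j}^{\ell_j}h(A_j(s))\,ds+\sum_{v\in V}w(v)\big(T+\ov(v)\big).
\end{equation}

Let $\gamma_j$ be the amount of time in $[0,T)$ during which chain $j$ is not open. We claim that $\ell_j\gamma_j\le r_j$. This is clear if $r_j=\ell_j$. Otherwise $r_j\ge a-L(\ell_j)$ and $\gamma_j\le T-(\ell_j-r_j)+d(\ell_j)$, so Lemma~\ref{lem:num} gives
\[
\ell_j\gamma_j\le\ell_jr_j+(1-\ell_j)\big(a-L(\ell_j)\big)\le r_j.
\]
By monotonicity, $f(\{j\})\le f(A_j(s))$ for all $s\in(0,\ell_j]$. The integral of the last sum in $\Phi$ is thus at most
\begin{equation}\label{eq:single}
\sum_{j\in J}\int_0^{r_j}f(A_j(s))\,ds=\sum_{j\in J}\int_0^{r_j}h(A_j(s))\,ds+\sum_{v\in V}w(v)\res(v).
\end{equation}

Add~\eqref{eq:cover} and~\eqref{eq:single}. Using~\eqref{eq:sum}, Lemma~\ref{lem:budget}, $w\ge0$ and $T+a=1$, we obtain
\[
\int_0^T\Phi(\theta)\,d\theta\le\sum_S z(S)h(S)+w(V)=\sum_S z(S)f(S).
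\]
The equality holds because $z$ covers every element with total weight one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $f$ is strictly submodular. The function $\Phi$ is a right-continuous step function whose breakpoints lie in $\Theta$. By Lemmas~\ref{lem:partition} and~\ref{lem:average}, Algorithm~\ref{alg:round} returns a feasible partition of value at most $\LP(f)/T=\frac75\LP(f)$. Since $|\cF|\le n^2$, the anchors, leaders and schedule can be computed directly from their definitions, and $|\Theta|=O(n^2)$. All heights and times have a common denominator, namely a constant multiple of a common denominator of $z$. So the running time is polynomial.

For a general $f$ and $\eta>0$, put $f_\eta(S)=f(S)+\eta|S|(2n-|S|)$. The function $x\mapsto x(2n-x)$ is increasing and strictly concave on $[0,n]$, so $f_\eta$ is monotone and strictly submodular. Every feasible $z$ satisfies $\sum_S z(S)|S|=n$, whence $\LP(f_\eta)\le\LP(f)+2\eta n^2$. On input $f_\eta$, the algorithm thus returns a feasible partition $\cP$ with
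\begin{equation}\label{eq:perturb}
f(\cP)\le f_\eta(\cP)\le\tfrac75\big(\LP(f)+2\eta n^2\big).
\end{equation}
For $\eta=1/(15n^2)$, this gives $5f(\cP)<7\,\OPT(f)+1$. As $f$ is integer-valued, $5f(\cP)\le7\,\OPT(f)$.
\end{proof}

\section{The Integrality Gap}

We finish with an instance on which the relaxation loses more than $4/3$. It is built from copies of the function $\min\{|X|,n/2\}$ used in Santiago's lower bound~\cite{San}, linked by terms that resemble hypergraph cuts.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The upper bound follows from~\eqref{eq:perturb} by letting $\eta$ tend to $0$.

For the lower bound, let $m=160$, $b=\binom m2$ and $D=b+m$. The ground set is the disjoint union of a single element $o$, of \emph{pairs} $P_1,\dots,P_m$ of size $2$, and of \emph{blocks} $E_{ij}=E_{ji}$ of size $2b$ for $1\le i<j\le m$. Put $Q_i=P_i\cup\bigcup_{j\ne i}E_{ij}$, and define
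\begin{align*}
\varphi(X)&=\sum_{i<j}\min\Big\{\frac{|X\cap E_{ij}|}{b},1\Big\}+\sum_{i}\big(|X\cap P_i|-\mathbf{1}[Q_i\subseteq X]\big),\\
f(S)&=\min\Big\{D-20,\ \min_{X\supseteq S}\varphi(X)\Big\}.
\end{align*}
Each summand of $\varphi$ is non-negative and submodular. Minimizing over supersets gives a monotone submodular function, and truncation at a constant preserves both properties. Hence $f$ is monotone and submodular, and $f(\emptyset)=0$. Its singleton values are $0$ at $o$, $1/b$ on the blocks, and $1$ on the pairs.

A basis of $\cM$ consists of $o$, of $b$ elements from each block, and of $180$ of the $320$ pair elements, including at least one from each pair. This is the direct sum of a coloop, uniform matroids, and the dual of a truncated partition matroid.

\smallskip\noindent\emph{Integral solutions.}
Let $B$ be a basis, and let $(V_t)_{t\in B}$ be a partition with $t\in V_t$ for all $t$. Note that $\sum_{t\in B}f(\{t\})=b+180=D+20$. If some part has value $D-20$, then monotonicity shows that the total is at least $(D-20)+(D+20-1)=2D-1$.

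Otherwise, choose sets $X_t\supseteq V_t$ with $f(V_t)=\varphi(X_t)$. We bound the contribution of each summand of $\varphi$ to $\sum_t\varphi(X_t)$. A block contributes at least $2$ if no $X_t$ contains $b$ or more of its elements. If some $X_t$ does, that set contributes $1$, and at least $b-1$ other sets have their terminals in the block. So each block contributes at least $2-1/b$.

A pair $P_i$ contributes at least $2$, unless exactly one set $X_t$ meets it and this set contains $Q_i$. In that case it contributes $1$, and we call $i$ \emph{cheap}. Since $B$ meets $P_i$, the terminal $t$ of this set lies in $P_i$. If distinct indices $i$ and $j$ are both cheap, then $E_{ij}$ is contained in two different sets $X_t$ and contains the terminals of $b$ others. It then contributes at least $3$. With $c$ cheap indices, the total is therefore at least
\[
b\Big(2-\frac1b\Big)+\binom c2+2m-c\ \ge\ 2D-2.
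\]
Thus $\OPT(f)\ge2D-2$.

\smallskip\noindent\emph{A fractional solution.}
Set $z(v,\{v\})=1/2$ for each block element $v$. For $t\in P_i$, set $z(t,\{t\})=13/24$ and $z(t,Q_i)=1/48$. Finally, set $z(o,V)=5/12$ and $z(o,\{o\})=7/12$. Every element is covered with total weight one. The vector $y$ equals $1$ at $o$, $1/2$ on the blocks, and $9/16=180/320$ on the pairs. By symmetry, it is the average of the characteristic vectors of all bases, so $z$ is feasible. We have $\sum_i f(Q_i)\le\sum_i\varphi(Q_i)=2b+m$, and hence
\[
\LP(f)\le b+\frac{13m}{12}+\frac{2b+m}{24}+\frac5{12}(D-20)=\frac{3D}{2}+\frac m{24}-\frac{25}{3}=\frac{3D}{2}-\frac53.
\]
It follows that $\frac43\LP(f)\le2D-\frac{20}{9}<2D-2\le\OPT(f)$.
\end{proof}

\end{document}
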